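# A Tight and Stable Law of Data Reconstruction for Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Iurada, Bombari, Tommasi and Mondelli proposed that $n$ training samples in dimension $d$ can be recovered from a random features model once its number of parameters $p$ exceeds $dn$. Their theory assumes access to the span of the training features, gives approximate recovery, and rules out duplicates only for $n=2$. We prove the law from the trained parameters alone, for any $n$ polynomial in $d$ and without logarithmic factors. When $p\ge Cdn$, their reconstruction loss bounds the error of every incoherent candidate dataset, for every non-affine Lipschitz activation. Under a regularity condition that allows ReLU, and for generic labels, the unrestricted global minimizers of this loss are exactly the permutations of the training set. At fixed numerical precision, order $dn$ parameters are both necessary and sufficient. If the feature span is known, exact recovery already holds at the optimal order $p\asymp n+d$.

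## 1 Introduction

<p align="center"><i>Do order dn trained parameters determine the samples they were fitted on?</i></p>

Iurada et al. [8] study this question for random features (RF) regression. Their main theorem takes $n=O(d)$ and $p=\omega(nd\log^2d)$. It says that if the features of $n$ candidate points span those of the training set, then each candidate is within $o(\sqrt d)$ of some training sample. A second theorem excludes repeated candidates when $n=2$.

An attacker, however, sees only one vector of that span, the trained parameter $\theta^*$. The authors of [8] therefore minimize a loss $\mathcal L$, the squared distance from $\theta^*$ to the span of the candidate features. They ask whether its global minimizers are all permutations of the training set, and they conjecture that $p\ll dn$ is insufficient at fixed precision.

Later work gives two partial answers. Approximate recovery is known at width at least of order $dn^4$ [16]. Exact identifiability is known at width of order $dn$ for real-analytic activations [15], by a dimension count that covers neither ReLU nor the full activation class of [8]. We show that

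<p align="center"><i>order dn parameters determine the whole dataset, stably and without analyticity.</i></p>

Our results are the following.

- **Theorem 1** strengthens both theorems of [8] under weaker assumptions. Recovery from the span is exact, duplicates are excluded for every polynomial $n$, and the width drops from $\omega(nd\log^2 d)$ to $C(n+d)$.
- **Theorem 2**, our main result, uses only $\theta^*$. For $p\ge Cdn$, the loss $\mathcal L$ bounds the weighted squared error of every incoherent candidate, with a constant independent of $n$, $d$ and $p$.
- **Theorem 3** answers the question on global minimizers, with no restriction on the candidates or their coefficients. It covers piecewise analytic activations such as ReLU. It also covers the whole activation class of [8] when the samples are linearly independent.
- **Theorem 4** proves the conjectured impossibility for $p\ll dn$ at fixed precision. It also shows that a constant number of bits per parameter is enough when $p\ge Cdn$.

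These results concern the information in the parameters. We make no claim about the running time of reconstruction.

## 2 Related work

**Guarantees for data reconstruction.** Haim et al. [6] recover samples by inverting the optimality conditions of training, and Loo et al. [11] justify such an attack at infinite width. Shen et al. [13] prove identifiability for polynomial activations. For RF models with biases and a bounded activation with bounded derivative, Tansley et al. [16] obtain approximate recovery at width at least of order $d(\|\alpha\|_1+\|\hat\alpha\|_1)^4/\min_i|\alpha_i|^4\ge dn^4$. Here $\alpha$ and $\hat\alpha$ are the true and fitted coefficients.

The closest work is by Tansley and Cartis [15], on networks with biases and real-analytic, definable activations. They prove exact identifiability at width larger than $n(d+2)$, and identifiability from the feature span at width $n+d+1$. They also give perturbation bounds for the span problem, with instance-dependent constants. Both orders of magnitude are thus known for exact recovery in the analytic case. What is new here is the non-analytic case, global stability with dimension-free constants at these widths, and the finite-precision law.

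**Generic identifiability.** Dimension counts for analytic families appear in Sontag [14] and Amir et al. [1]. They rely on non-zero analytic functions having thin zero sets, whereas a non-zero ReLU network can vanish on an open set. We use a dimension count only to show that derivatives agree at most features. We then conclude with a rank argument in the spirit of Jennrich's uniqueness theorem [7], or by eliminating ridge directions as in [3].

**Recovery of shallow networks.** The entries of $\theta^*$ are the values, at $p$ Gaussian inputs, of a network whose hidden weights are the training samples. Tensor methods learn such networks from $d\cdot\mathrm{poly}(n)$ inputs, up to logarithms, when the weights are well conditioned [18]. Our use of high-order Hermite components follows that literature and [8]. We take the pairing of true and candidate points into dipoles from Gribonval et al. [5], whose bounds for compressive clustering are quadratic in the number of points. We reach a linear dependence through Mendelson's small-ball method [12].

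## 3 Problem setup

**Notation.** Throughout, $d$ is sufficiently large. The constants $c,C>0$ depend only on the activation and on the fixed parameters in the assumptions. *With high probability* means with probability at least $1-e^{-cp}$ over the random features. We write $P_A$ for the projector on the row span of $A$, and $P_A^\perp=I-P_A$.

The data matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$, and the labels are $Y\in\mathbb R^n$. The feature map is $\varphi(x)=\phi(Vx)$, where $V\in\mathbb R^{p\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries and is independent of the data. Let $\Phi$ have rows $\varphi(x_i)$. When $\Phi$ has rank $n$, the minimum-norm interpolator is
$$\theta^*=\Phi^+Y=\Phi^\top\alpha,\qquad \alpha=(\Phi\Phi^\top)^{-1}Y .$$
A *candidate* is a matrix $\hat X\in\mathbb R^{n\times d}$ whose rows $\hat x_j$ have norm $\sqrt d$. Its feature matrix is $\hat\Phi$, and the loss of [8] is
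$$\mathcal L(\hat X)=\|P^\perp_{\hat\Phi}\theta^*\|_2^2 .$$
Since $\mathcal L(X)=0$, the global minimizers of $\mathcal L$ are its zeros.

**Assumption 1 (Data).** *We have $\|x_i\|_2=\sqrt d$ and $|x_i^\top x_j|\le\varepsilon d$ for $i\ne j$, where $\omega:=n\varepsilon^s=o(1)$ for a fixed integer $s\ge1$.*

We treat $X$ as fixed. For i.i.d. sub-Gaussian samples on the sphere and $n=O(d^k)$, a union bound gives the assumption with $\varepsilon=\log d/\sqrt d$ and $s=2k+1$, with probability at least $1-e^{-c\log^2d}$. The setting of [8] is $k=1$. A candidate is *incoherent* if it also satisfies $|\hat x_i^\top\hat x_j|\le\varepsilon d$ for $i\neq j$.

**Assumption 2 (Activation).** *The function $\phi$ is Lipschitz, with Hermite coefficients $\mu_q$, and $\phi-\mu_0$ is neither even nor odd.*

This includes the activations of [8], as well as ReLU, ELU, GELU and softplus. It implies that $\phi$ is not affine. Theorems 1(b), 2 and 4 use only that $\phi$ is Lipschitz and not affine.

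If $\phi$ has non-zero Hermite coefficients of order at least 2 of both parities, as in [8], we call it *mixed* and set $\operatorname{dist}(x,\hat x)=\|x-\hat x\|_2/\sqrt d$. Otherwise, as for ReLU, we set $\operatorname{dist}(x,\hat x)=\min_\pm\|x\pm\hat x\|_2/\sqrt d$. The reconstruction error is
$$\rho(X,\hat X)=\min_\Pi\frac1n\sum_{i=1}^n\operatorname{dist}(x_i,\hat x_{\Pi(i)}),$$
where $\Pi$ ranges over permutations.

**Assumption 3 (Regularity, for Theorem 3 only).** *One of the following holds.*

- *(R1) $\phi$ is real-analytic outside a finite set.*
- *(R2) For a fixed $r\ge1$, $\phi^{(r)}$ exists and is Lipschitz, and the tensors $x_i^{\otimes r}$ are linearly independent.*

The four activations named above satisfy (R1). For $r=1$, (R2) is the smoothness assumed in [8], with linearly independent samples. For $r\ge s$, the independence follows from Assumption 1.

## 4 Main results

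We begin with the hypothesis studied in [8].

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $p\ge C(n+d)$. With high probability:*

*(a) Every candidate such that $\varphi(x_i)\in\operatorname{span}\{\operatorname{rows}(\hat\Phi)\}$ for all $i$ is a row permutation of $X$.*

*(b) Every $\hat x$ of norm $\sqrt d$ satisfies*
$$\min_{i,\pm}\frac{\|\hat x\pm x_i\|_2}{\sqrt d}\le C\,\frac{\|P_\Phi^\perp\varphi(\hat x)\|_2}{\sqrt p}.$$

Part (a) contains Theorems 1 and 2 of [8]. Part (b) says that an input whose features are near the span is, up to sign, proportionally near a sample. Appendix B contains the proof.

*Proof sketch.* We count the coordinates in which $\varphi(\hat x)$ differs from an element of the span. Far from the samples, high-order Hermite components force a constant fraction of them to differ. Near a sample, the same holds for the first-order Taylor term. Each comparison takes place in a linear space of dimension $O(n+d)$, and only $e^{O(d)}$ spaces are needed. Duplicates are excluded by rank. ∎

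**Remark 1 (The order $n+d$ is optimal).** If $p<n$, some row of $\Phi$ is redundant, and the corresponding sample can be replaced by any point. If $p<d$, reversing the component of $x_1$ in $\ker V$ leaves its features unchanged.

The threshold $dn$ appears when only one vector of the span is known.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $p\ge Cdn$. With high probability, $\lambda_{\min}(\Phi\Phi^\top)\ge cp$ and, simultaneously for all $\alpha\in\mathbb R^n$ and all incoherent candidates $\hat X$,*
$$\min_\Pi\sum_{i=1}^n\alpha_i^2\operatorname{dist}(x_i,\hat x_{\Pi(i)})^2\le\frac Cp\,\|P^\perp_{\hat\Phi}\Phi^\top\alpha\|_2^2 .$$

For the interpolator, the right side is $C\mathcal L(\hat X)/p$. Small loss therefore forces small error, and zero loss forces zero error on every sample with $\alpha_i\ne0$. A sample with $\alpha_i=0$ does not enter $\theta^*$ at all. Since the bound is uniform in $\alpha$, it also covers ridge regression and gradient descent from zero on any differentiable loss of the predictions. Appendix C contains the proof.

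*Proof sketch.* We pair each sample with a candidate row. The residual becomes a combination of $n$ neurons and $n$ normalized differences of neurons. At high Hermite order the pairs are almost orthogonal, so a residual of unit norm has coefficients of $\ell_1$ norm $O(\sqrt n)$. A single term has Rademacher complexity about $\sqrt{d/p}$, so the whole class has complexity about $\sqrt{dn/p}$. The small-ball method concludes. ∎

For exact minimizers, we can drop the incoherence of the candidate.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $p\ge Cdn$. With high probability, the global minimizers of $\mathcal L$ over all candidates are exactly the row permutations of $X$:*

*(a) for Lebesgue-almost every $Y$;*

*(b) if the $x_i$ are linearly independent, for every $Y$ such that $\alpha$ has no zero entry. In this case, any fixed $Y\neq0$ has that property with high probability.*

*If (R1) holds and $\phi$ is not a polynomial on any interval, then $p\ge dn+1$ suffices for (a).*

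Part (a) covers continuous label noise, and part (b) covers binary labels. Exact minimizers have the correct signs even for ReLU. Appendix D contains the proof.

*Proof sketch.* A zero of $\mathcal L$ gives two networks that agree at all $p$ rows of $V$. A family with $m$ parameters can have non-degenerate zeros at no more than $m$ random points. Hence the derivatives of the two networks also agree at all but $O(dn)$ rows. This turns one vector identity into a matrix identity, and so into equality of feature spans for a derivative of $\phi$. The argument for Theorem 1 tolerates the missing rows. ∎

**Remark 2 (The order $dn$ is optimal).** Suppose (R1) holds and $p<dn$. The map $(\alpha,X)\mapsto\Phi^\top\alpha$ is defined on a manifold of dimension $dn$. On an open set of full measure it is analytic with locally constant rank, so its fibers there have positive dimension. If $\Phi$ has rank $n$, then $X$ must vary along the fiber. Otherwise a row of $\Phi$ is redundant. In both cases $\mathcal L$ has spurious zeros, for almost every $(X,Y)$.

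**From exact to finite precision.** Our last result counts bits.

**Theorem 4.** *(a) Let Assumptions 1 and 2 hold, and let $p\ge Cdn$. Let the labels be independent, with densities and second moments bounded by a constant $M$. For each integer $b\ge1$, one can round $\theta^*$ to a uniform grid and store it in $bp$ bits so that a candidate computed from these bits and $V$ satisfies*
$$\mathbb E\,\rho(X,\hat X)\le C\,2^{-2b/5}+2e^{-cp}.$$

*(b) Let the $x_i$ be i.i.d., with norm $\sqrt d$ and sub-Gaussian norm at most $\kappa$. Any candidate computed from $V$ and a message of $B$ bits satisfies*
$$\mathbb E\,\rho(X,\hat X)\ge\sqrt2-\kappa\sqrt{\frac{2(B+n\log 2n)}{dn}}.$$

For polynomial $n$, fixed precision and $p=o(dn)$, the error is thus at least $\sqrt2-o(1)$, which is that of a random guess. For $p\ge Cdn$, it decays exponentially in the precision. Part (b) makes rigorous the counting heuristic of [8]. Appendix E contains the proof.

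## 5 Conclusions

The feature span determines the data at width of order $n+d$, and the trained parameters do so, stably, at width of order $dn$. Neither order can be lowered.

Three questions remain open. The first is whether Theorem 2 extends to coherent candidates. The second is whether Assumption 3 can be removed from Theorem 3. Within the setting of [8], this matters only for linearly dependent samples and activations that are neither piecewise analytic nor smooth enough for (R2). The third, raised in [8], is whether gradient methods find the minimizers efficiently.

## A Additional notation and preliminaries

Set $u_i=x_i/\sqrt d$, $\hat u_j=\hat x_j/\sqrt d$ and $G=\sqrt d\,V$. The rows $g_1,\dots,g_p$ of $G$ are independent copies of $g\sim\mathcal N(0,I_d)$. For $K\subseteq[p]$, the matrix $G_K$ keeps the rows in $K$. We write $L$ for the Lipschitz constant of the activation under discussion.

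For a function $F$, $\|F\|$ is its Gaussian $L^2$ norm and $F_q$ is its Hermite component of degree $q$. Sums of components are written $F_{\le\ell}$, $F_{>\ell}$ and $F_{(s,\ell]}$. For unit vectors $u,w$, the normalized Hermite polynomials satisfy
$$\mathbb E[h_q(g\cdot u)h_q(g\cdot w)]=(u\cdot w)^q=\langle u^{\otimes q},w^{\otimes q}\rangle .$$
We have $\sum_q q\mu_q^2=\|\phi'\|^2\le L^2$. A Lipschitz polynomial is affine, so a non-affine Lipschitz function has infinitely many non-zero Hermite coefficients.

By Gershgorin's theorem, the Gram matrix of the $u_i^{\otimes q}$ has spectrum in $[1-\omega,1+\omega]$ for $q\ge s$. Hence, for $q\ge s$, $a\in\mathbb R^n$ and any unit vector $w$,
$$(1-\omega)\|a\|_2^2\le\Big\|\sum_ia_ih_q(g\cdot u_i)\Big\|^2\le(1+\omega)\|a\|_2^2,\qquad\sum_i(w\cdot u_i)^{2s}\le1+\omega.\tag{A.1}$$
The same holds for the rows of an incoherent candidate.

For $p\ge d$, we have $\|G\|_{\rm op}\le3\sqrt p$ with probability at least $1-e^{-p/2}$. On this event, for all $y$ and $M>0$,
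$$\#\{k:|g_k\cdot y|>M\|y\|_2\}\le9p/M^2.\tag{A.2}$$

**Lemma A.1.** *If $0<\|F\|\le A\|F_{\le\ell}\|$, then $\mathbb P(|F(g)|>\|F_{\le\ell}\|/2)\ge9^{-\ell}(2A)^{-4}$.*

*Proof.* Let $P=F_{\le\ell}$, and let $E$ be the event in the statement. Gaussian hypercontractivity [9] gives $\|P\|_{L^4}\le3^{\ell/2}\|P\|$. By Hölder's inequality,
$$\|P\|^2=\mathbb E[FP1_{E^c}]+\mathbb E[FP1_E]\le\tfrac12\|P\|^2+3^{\ell/2}\|F\|\,\|P\|\,\mathbb P(E)^{1/4}.$$
Rearranging gives the claim. ∎

**Lemma A.2.** *Fix a linear space of Borel functions of dimension $N\geq 1$, a Borel set $E$, and $\eta\in(0,1)$. If $p\ge CN/\eta^2$, then with probability at least $1-e^{-\eta^2p/2}$, every $F$ in the space and every $t\ge0$ satisfy*
$$\tfrac1p\#\{k:g_k\in E,\ |F(g_k)|>t\}\ge\mathbb P(g\in E,\ |F(g)|>t)-\eta.$$

*Proof.* The sets $E\cap\{F>t\}$ have VC dimension at most $N+1$, and each set in the statement is a disjoint union of two of them. The expected uniform deviation is therefore at most $C\sqrt{N/p}\le\eta/2$ [17, Theorem 8.3.23]. The bounded differences inequality concludes. ∎

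## B Proof of Theorem 1

Appendix D needs these results for derivatives of $\phi$. We therefore let $\sigma$ be either a non-affine Lipschitz function or a step function with finitely many steps that is not almost everywhere constant. In neither case is $\sigma$ a polynomial. Define
$$\mathcal F=\operatorname{span}\{\sigma(z),\sigma(-z)\},\qquad\mathcal H=\Big\{\sum_if_i(g\cdot u_i):f_i\in\mathcal F\Big\},$$
so that $\dim\mathcal H\le2n$. By (A.1),
$$\sum_if_i(g\cdot u_i)=0\text{ in }L^2\quad\Longrightarrow\quad\text{each }f_i\text{ is a polynomial}.\tag{B.1}$$

**Lemma B.1.** *Fix $t\in(0,1)$. There are $\tau,\beta>0$, depending only on $\sigma,s,t$, such that $\mathbb P(H\ne0)\ge\beta$ for all $H\in\mathcal H$ with $\|H\|>0$. Moreover, $\mathbb P(|F-H|>\tau)\ge\beta$ for all $H\in\mathcal H$ and all $F$ of either of two types:*

- *(far) $F=\sigma(g\cdot w)$, where $w$ is a unit vector with $\max_i|w\cdot u_i|\le t$;*
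- *(near) $F=\sigma'(g\cdot w)(g\cdot\xi)$, where $\sigma$ is Lipschitz, $w=\pm u_i$, and $\xi\perp w$ is a unit vector.*

*Proof.* Let $\sigma_q$ be the Hermite coefficients of $\sigma$. For the two types we have, respectively,
$$F_q=\sigma_qh_q(g\cdot w),\qquad F_q=\sqrt q\,\sigma_qh_{q-1}(g\cdot w)(g\cdot\xi).$$
The norms $\|F_q\|$ do not depend on $w$, $\xi$ or $d$. They are square-summable, and infinitely many are non-zero. Since $\mathcal F$ is finite-dimensional, there is a constant $\ell>s$ such that
$$\|F_{(s,\ell]}\|\ge c,\qquad\|F_{>\ell}\|\le\|F_{(s,\ell]}\|,\qquad\|f_{>\ell}\|\le\|f_{(s,\ell]}\|\ \text{ for all }f\in\mathcal F.$$
The last bound and (A.1) give $\|H_{>\ell}\|\le2\|H_{(s,\ell]}\|$. Lemma A.1 now proves the first claim.

For $q>s$ with $F_q\neq0$, let $\gamma_j=\langle F_q,h_q(g\cdot u_j)\rangle/\|F_q\|$. For the far type, (A.1) gives
$$\sum_j\gamma_j^2=\sum_j(w\cdot u_j)^{2q}\le t^2(1+\omega).$$
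For the near type, $|\gamma_j|=\sqrt q\,|w\cdot u_j|^{q-1}|\xi\cdot u_j|$, which vanishes for $j=i$. Thus
$$\sum_j\gamma_j^2\le qn\varepsilon^{2q-2}\le(s+1)\omega.$$
In both cases, for small $\omega$, Cauchy–Schwarz and (A.1) give $|\langle F_q,H_q\rangle|\le\frac{1+t}2\|F_q\|\|H_q\|$. Setting $N^2=\|F_{(s,\ell]}\|^2+\|H_{(s,\ell]}\|^2\ge c^2$, we obtain
$$\|(F-H)_{\le\ell}\|^2\ge\tfrac{1-t}2N^2,\qquad\|(F-H)_{>\ell}\|^2\le8N^2 .$$
Apply Lemma A.1 to $F-H$. ∎

**Lemma B.2.** *There is a constant $\lambda>0$ such that, for $p\ge C(n+d)$, the following hold with high probability.*

*(i) If $H\in\mathcal H$ vanishes at all but at most $\lambda p$ of the $g_k$, then $\|H\|=0$. For this item, $p\ge Cn$ suffices.*

*(ii) Let $\sigma$ be Lipschitz, let $x$ be a unit vector at angle $\delta>0$ from the set $\{\pm u_i\}$, and let $H\in\mathcal H$. Then $|\sigma(g_k\cdot x)-H(g_k)|\ge c\delta$ for more than $\lambda p$ indices $k$.*

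*(iii) Let $|K|\ge(1-\lambda)p$. The vectors $\sigma(G_Ku_j)$ are linearly independent. If a unit vector $x$ satisfies $\sigma(G_Kx)=\sum_ja_j\sigma(G_Ku_j)$, then at most one $a_j$ is non-zero. If moreover $\sigma$ is Lipschitz, then $x=\pm u_i$ for some $i$, and the minus sign requires $\sigma$ to be even or odd.*

*Proof.* Lemmas B.1 and A.2 give (i) with some constant $\lambda_0$. We take $\lambda\le\lambda_0/2$ small enough for the steps below, and we work on the event (A.2).

*A continuity bound.* For any $\tau,\eta>0$ there is $\varrho\in(0,1)$ with the following property. For a fixed unit vector $y$, with high probability, every $x$ with $\|x-y\|_2\le\varrho$ satisfies
$$|\sigma(g_k\cdot x)-\sigma(g_k\cdot y)|\le\tau\quad\text{for all but at most }\eta p\text{ indices}.\tag{B.2}$$
To see this, choose $M$ with $9/M^2\le\eta/2$ and apply (A.2) to $x-y$. If $\sigma$ is Lipschitz, any $\varrho\le\tau/(LM)$ works. If $\sigma$ is a step function, choose $\varrho$ so that the $M\varrho$-neighborhood of its discontinuities has Gaussian measure at most $\eta/4$, and use Hoeffding's inequality. In this case (B.2) even holds with $\tau=0$.

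Given $x$, let $w=\pm u_i$ be a nearest point of $\{\pm u_j\}$, at angle $\delta$. We separate $\delta\le\delta_0$ from $\delta>\delta_0$, for a constant $\delta_0\le1$.

*Near points, $\sigma$ Lipschitz.* Write $x=\cos\delta\,w+\sin\delta\,\xi$ with $\xi\perp w$ a unit vector. Then $\|x-w\|_2\le\delta$, and $e=x-w-\delta\xi$ has norm at most $\delta^2$.

Take $\tau,\beta$ from Lemma B.1 with $t=1/2$, and $M$ with $9/M^2\le\beta/16$. Let $Z$ be the set of $z$ at which $\sigma$ is differentiable and
$$|\sigma(z+h)-\sigma(z)-\sigma'(z)h|\le\frac{\tau|h|}{4M}\quad\text{for all }|h|\le h_0 .$$
Since $\sigma$ is differentiable almost everywhere, $Z^c$ has Gaussian measure at most $\beta/16$ for a small constant $h_0$. With high probability, for each of the $2n$ choices of $w$, at most $\beta p/8$ indices have $g_k\cdot w\notin Z$. By (A.2), at most $\beta p/8$ indices have $|g_k\cdot(x-w)|>M\delta$ or $|g_k\cdot e|>M\delta^2$.

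Set $\delta_0=\min\{1,h_0/M,\tau/(4LM)\}$ and $F=\sigma'(g\cdot w)(g\cdot\xi)$. For $0<\delta\le\delta_0$, all other indices satisfy
$$|\sigma(g_k\cdot x)-\sigma(g_k\cdot w)-\delta F(g_k)|\le\tau\delta/4+LM\delta^2\le\tau\delta/2.$$
The function $H'=(H-\sigma(g\cdot w))/\delta$ belongs to $\mathcal H$. For fixed $w$, the functions $F-H'$ lie in a space of dimension at most $2n+d$. By Lemmas B.1 and A.2 and a union bound over $w$, each of them exceeds $\tau$ in absolute value at $\beta p/2$ or more of the $g_k$. Therefore $|\sigma(g_k\cdot x)-H(g_k)|\ge\tau\delta/2$ for at least $\beta p/4$ indices.

*Near points, $\sigma$ a step function.* Let $\delta_0$ be the radius in (B.2) for $\tau=0$ and $\eta=\lambda_0/2$, and apply (B.2) at the $2n$ points $\pm u_j$. Suppose that $\delta\le\delta_0$ and that $\sigma(g_k\cdot x)=H(g_k)$ for all but at most $\lambda p$ indices. Then $H-\sigma(g\cdot w)$ vanishes at all but at most $\lambda_0p$ of the $g_k$. By (i), $H=\sigma(g\cdot w)$ in $L^2$.

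*Far points.* Take $\tau',\beta'$ from Lemma B.1 with $t=\cos(\delta_0/2)$. Let $\varrho\le\delta_0/4$ be a radius in (B.2) for the pair $(\tau'/2,\beta'/4)$. Fix a $\varrho$-net of the unit sphere with at most $(3/\varrho)^d$ points.

If $\delta>\delta_0$, a net point $y$ within $\varrho$ of $x$ satisfies $\max_j|y\cdot u_j|\le t$. Since $p\ge C(n+d)$, we can take a union bound over the net in (B.2) and in Lemma A.2. For all such $y$ and all $H\in\mathcal H$, we get $|\sigma(g_k\cdot y)-H(g_k)|>\tau'$ for at least $\beta'p/2$ indices. Hence $|\sigma(g_k\cdot x)-H(g_k)|\ge\tau'/2$ for at least $\beta'p/4$ indices. This holds for both kinds of $\sigma$, and it completes (ii).

*Proof of (iii).* Independence follows from (i) and (B.1). Let $H=\sum_ja_j\sigma(g\cdot u_j)$. If $\sigma$ is Lipschitz, (ii) forces $x=w$, and (i) gives $H=\sigma(g\cdot w)$ in $L^2$. If $\sigma$ is a step function, the far case forces $\delta\le\delta_0$, and the near case gives the same identity. By (B.1), $a_j=0$ for $j\ne i$. Finally, if $w=-u_i$, then $\sigma(-z)=a_i\sigma(z)$, so $a_i=\pm1$. ∎

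**Proof of Theorem 1.** Apply Lemma B.2 with $\sigma=\phi$ and $K=[p]$. The matrix $\Phi$ has rank $n$. Under the hypothesis of (a), $\hat\Phi$ therefore has rank $n$ and the same row span. Since $\phi$ is neither even nor odd, (iii) shows that each $\hat x_j$ equals some $x_i$. The rows of $\hat X$ are distinct because $\hat\Phi$ has rank $n$. This proves (a).

For (b), the entries of $P_\Phi\varphi(\hat x)$ are the values of some $H\in\mathcal H$. By (ii), $\|P_\Phi^\perp\varphi(\hat x)\|_2\ge c\delta\sqrt{\lambda p}$, and the angle $\delta$ bounds the normalized distance. ∎

## C Proof of Theorem 2

Let $\hat X$ be incoherent and let $\alpha,a\in\mathbb R^n$. The pairs $(i,j)$ with $|u_i\cdot\hat u_j|>0.9$ form a partial matching. Indeed, two unit vectors with such an overlap with a third have absolute overlap at least $2(0.9)^2-1>\varepsilon$. Extend the matching to a permutation, and relabel $\hat X$ so that it is the identity. This labeling does not depend on $\alpha$ or $a$.

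If $\phi$ is not mixed, then $\phi(-z)=\pm\phi(z)$ up to an affine function. In that case we flip $\hat u_i$ where needed to get $u_i\cdot\hat u_i\ge0$, and adjust the sign of $a_i$. In either case, the original residual $\Phi^\top\alpha-\hat\Phi^\top a$ has entries $F(g_k)$, where
$$F(g)=A(g)+\sum_i\big[\alpha_i\phi(g\cdot u_i)-a_i\phi(g\cdot\hat u_i)\big]\tag{C.1}$$
and $A$ is affine. Define
$$\delta_i=\|u_i-\hat u_i\|_2=\operatorname{dist}(x_i,\hat x_i),\qquad\Delta_i^2=(\alpha_i-a_i)^2+a_i^2\delta_i^2,\qquad\Delta^2=\sum_i\Delta_i^2 .$$

**Lemma C.1.** *There is a constant $\ell$ such that $\|F_{\le\ell}\|\ge c\Delta$ and $\|F_{>\ell}\|\le C\Delta$.*

*Proof.* Let $T_i^q=\alpha_iu_i^{\otimes q}-a_i\hat u_i^{\otimes q}$. For $q\ge2$, we have $\|F_q\|^2=\mu_q^2\|\sum_iT_i^q\|^2$.

*Cross terms.* With $y_i(t)=\hat u_i+t(u_i-\hat u_i)$,
$$T_i^q=(\alpha_i-a_i)u_i^{\otimes q}+a_i\int_0^1\frac{d}{dt}\,y_i(t)^{\otimes q}\,dt .$$
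For $i\ne j$, let $m_{ij}\le0.9$ be the largest absolute overlap between $\{u_i,\hat u_i\}$ and $\{u_j,\hat u_j\}$. On $[0,1]^2$, the function $f(t,t')=y_i(t)\cdot y_j(t')$ satisfies
$$|f|\le m_{ij},\qquad|\partial_tf|\le\delta_i,\qquad|\partial_{t'}f|\le\delta_j,\qquad|\partial_t\partial_{t'}f|\le\delta_i\delta_j .$$
Differentiating $f^q$ gives $|\langle T_i^q,T_j^q\rangle|\le2q^2m_{ij}^{q-2}\Delta_i\Delta_j$. By (A.1) for both families, $\sum_{j\neq i}m_{ij}^{2s}\le8$. Hence, for all $q\ge q_0(s)$,
$$\sum_{i\ne j}|\langle T_i^q,T_j^q\rangle|\le16q^2(0.9)^{q-2s-2}\Delta^2\le\Delta^2/24.\tag{C.2}$$

*Lower bound.* Choose $q,q'\ge q_0$ with $\mu_q\mu_{q'}\ne0$. If $\phi$ is mixed, choose them with opposite parities. This is possible because its even and odd parts are then both Lipschitz and non-affine. Let $\ell=\max\{q,q'\}$, $\gamma_i=u_i\cdot\hat u_i$ and $k_i=(\gamma_i^q+\gamma_i^{q'})/2$.

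If $\gamma_i\ge0$, then $0\le k_i\le\gamma_i=1-\delta_i^2/2$. If $\gamma_i<0$, then $\phi$ is mixed and $|k_i|\le1/2$. In both cases $k_i\ge-1/2$ and $1-|k_i|\ge\delta_i^2/8$. Therefore
$$\frac{\|T_i^q\|^2+\|T_i^{q'}\|^2}2=\alpha_i^2+a_i^2-2k_i\alpha_ia_i\ge\max\Big\{\frac{(\alpha_i-a_i)^2}4,\frac{a_i^2\delta_i^2}8\Big\}\ge\frac{\Delta_i^2}{12}.$$
Together with (C.2), this gives $\|F_{\le\ell}\|\ge c\Delta$.

*Upper bound.* For every degree $q$, we have $\|u_i^{\otimes q}-\hat u_i^{\otimes q}\|^2=2(1-\gamma_i^q)\le q\delta_i^2$. Thus $\|T_i^q\|^2\le2q\Delta_i^2$. By (C.2), $\|F_{>\ell}\|^2\le\sum_{q>\ell}(2q+1)\mu_q^2\Delta^2\le C\Delta^2$. ∎

Set $Q_\delta(z,y)=(\phi(z+\delta y)-\phi(z))/\delta$. Let $\mathcal D$ consist of the affine functions of unit norm, the neurons $\phi(g\cdot u_i)$, and the increments
$$Q_\delta(g\cdot u_i,g\cdot\xi),\qquad i\in[n],\quad\delta\in(0,2],\quad\|\xi\|_2=1 .$$
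All elements of $\mathcal D$ have norm at most $C$.

**Lemma C.2.** *Let $p\ge\max\{n,d\}$, and let $\zeta_k$ be independent random signs. Then*
$$\mathcal R:=\mathbb E\sup_{f\in\mathcal D}\Big|\frac1p\sum_k\zeta_kf(g_k)\Big|\le C\sqrt{\frac{d+\log p}p}.$$

*Proof.* We use the contraction principle [10, Theorem 4.12]: applying $L$-Lipschitz maps that vanish at zero, one for each $k$, multiplies such an average by at most $2L$. The affine functions contribute at most $\sqrt{(d+1)/p}$. The neurons contribute at most $|\phi(0)|/\sqrt p+2L\sqrt{d/p}$.

*Reduction to finitely many scales.* The 3-variation of a function $\psi$ is the supremum of $(\sum_j|\psi(t_{j+1})-\psi(t_j)|^3)^{1/3}$ over increasing sequences. Bourgain's variational inequality [2, Lemma 3.11] states that, for $f\in L^2(\mathbb R)$, the 3-variation of $t\mapsto t^{-1}\int_z^{z+t}f$ on $t>0$ has $L^2(dz)$ norm at most $C\|f\|_{L^2(\mathbb R)}$.

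Let $W(z)$ be the sum of the 3-variations of $t\mapsto(\phi(z+t)-\phi(z))/t$ on $(0,6\sqrt p]$ and on $[-6\sqrt p,0)$. For $z\in[j,j+1]$, apply the inequality and its reflection to $\phi'$ restricted to $[j-6\sqrt p,j+1+6\sqrt p]$. Summing over $j\in\mathbb Z$ with Gaussian weights gives $\mathbb E\,W(g\cdot u_i)^2\le C\sqrt p$. By Markov's inequality, the event
$$\mathcal G=\{\|G\|_{\rm op}\le3\sqrt p,\ \ W(g_k\cdot u_i)\le p^2\text{ for all }i,k\}$$
has probability at least $1-Cp^{-3/2}$.

Fix $G\in\mathcal G$. For $|y|\le3\sqrt p$, the continuous function $\delta\mapsto Q_\delta(g_k\cdot u_i,y)$ has 3-variation at most $3p^{5/2}$. Cut $(0,2]$ each time this function has moved by $1/(2p)$. This gives at most $p^C$ intervals, on each of which it oscillates by at most $1/p$.

Take the common refinement over all $i$, all $k$, and all $y\in p^{-1}\mathbb Z$ with $|y|\le3\sqrt p$. It still has at most $p^C$ intervals, and we choose one representative scale in each. Now $Q_\delta$ is $L$-Lipschitz in $y$, and $|g_k\cdot\xi|\le3\sqrt p$. So replacing $\delta$ by its representative changes each value $Q_\delta(g_k\cdot u_i,g_k\cdot\xi)$ by at most $C/p$.

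*One scale.* For fixed $i$ and $\delta$, let
$$S_{i,\delta}=\sup_\xi\Big|\frac1p\sum_k\zeta_kQ_\delta(g_k\cdot u_i,g_k\cdot\xi)\Big|.$$
Contraction gives $\mathbb E_\zeta S_{i,\delta}\le2L\|G\|_F/p\le6L\sqrt{d/p}$. As a function of $\zeta$, $S_{i,\delta}$ is convex and $(3L/\sqrt p)$-Lipschitz. By Talagrand's convex concentration inequality [17, Theorem 5.2.16], its deviation from its mean has sub-Gaussian norm at most $C/\sqrt p$. The expected maximum over $i$ and the representative scales is therefore at most $C\sqrt{(d+\log p)/p}$.

Outside $\mathcal G$, the supremum over increments is at most $L\|G\|_{\rm op}/\sqrt p$. By Cauchy–Schwarz, this contributes at most $Cp^{-3/4}$. ∎

**Proof of Theorem 2.** Let $\mathcal C$ be the class of all functions arising in (C.1) that have $\|F\|=1$. By Lemmas C.1 and A.1, every $F\in\mathcal C$ satisfies $\Delta\le C$ and $\mathbb E\min\{|F|,1\}\ge c_0$, for a constant $c_0>0$.

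With $\xi_i=(\hat u_i-u_i)/\delta_i$, write
$$F=A+\sum_i(\alpha_i-a_i)\phi(g\cdot u_i)-\sum_{i:\,\delta_i>0}a_i\delta_i\,Q_{\delta_i}(g\cdot u_i,g\cdot\xi_i).$$
The coefficients in the two sums have $\ell_1$ norm at most $\sqrt{2n}\,\Delta\le C\sqrt n$. The triangle inequality then gives $\|A\|\le C\sqrt n$. So $\mathcal C$ lies in $C\sqrt n$ times the absolutely convex hull of $\mathcal D$. Symmetrization, contraction and Lemma C.2 yield
$$\mathbb E\sup_{F\in\mathcal C}\Big[\mathbb E\min\{|F|,1\}-\frac1p\sum_k\min\{|F(g_k)|,1\}\Big]\le C\sqrt n\,\mathcal R\le C\sqrt{\frac{n(d+\log p)}p}.$$
The $u_i$ are 1-separated, so $n\le3^d$. The right side is thus at most $c_0/4$ once $p/(dn)$ exceeds a large constant. By bounded differences, the supremum is at most $c_0/2$ with high probability. On this event, Cauchy–Schwarz and homogeneity give
$$\frac1p\|\Phi^\top\alpha-\hat\Phi^\top a\|_2^2\ge\frac{c_0^2}4\|F\|^2\ge c\Delta^2$$
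for all $\alpha$, $a$ and incoherent $\hat X$.

Since $\delta_i\le2$, we have $\alpha_i^2\delta_i^2\le8\Delta_i^2$. Minimizing the left side over $a$ proves the main bound. Taking $a=0$ gives $\lambda_{\min}(\Phi\Phi^\top)\ge cp$. ∎

## D Proof of Theorem 3

**Lemma D.1.** *Let $\mathcal W$ be a smooth manifold of dimension $m$. Let $\mathcal E$ be a countable family of real $C^1$ functions, each defined on an open subset of $\mathcal W\times\mathbb R^d$. Call $g$ a regular zero for $w$ if some $e\in\mathcal E$ has $e(w,g)=0$ and $\nabla_ge(w,g)\ne0$. Almost surely, for every $w\in\mathcal W$, at most $m$ of the $g_k$ are regular zeros for $w$.*

*Proof.* Fix $m+1$ indices, say $1,\dots,m+1$, and functions $e_1,\dots,e_{m+1}\in\mathcal E$. Consider the map
$$(w,g_1,\dots,g_{m+1})\mapsto(e_k(w,g_k))_{k\le m+1}.$$
It is a submersion on the open set where all $\nabla_ge_k(w,g_k)$ are non-zero. Its zero set there is a $C^1$ manifold of dimension $m+(m+1)d-(m+1)=(m+1)d-1$. The projection of this manifold to $(g_1,\dots,g_{m+1})$ is therefore Lebesgue-null. Take a countable union over the indices and functions. ∎

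**Lemma D.2.** *Let the $x_i$ be linearly independent, let $p\ge Cn$, and fix $Y\ne0$. With high probability, $\alpha$ has no zero entry.*

*Proof.* Let $\Gamma=\Phi\Phi^\top$, which is invertible with high probability by Lemma B.2(i) and (B.1). Where it is invertible, $\alpha=\Gamma^{-1}Y$ is non-zero and locally Lipschitz in $G$. Fix $i$. The gradient of a locally Lipschitz function vanishes almost everywhere on each level set [4]. Hence $\nabla_G\alpha_i=0$ almost surely on $\{\alpha_i=0\}$.

Move $g_k$ in a direction $y$ with $y\cdot u_j=1_{j=i}$. On $\{\alpha_i=0\}$, the identity $d\alpha=-\Gamma^{-1}(d\Gamma)\alpha$ shows that the derivative of $\alpha_i$ is
$$-(\Gamma^{-1})_{ii}\,\phi'(g_k\cdot u_i)\,H(g_k),\qquad H=\sum_{j\ne i}\alpha_j\phi(g\cdot u_j).$$
Fix a bounded Borel set $Z$ of positive measure on which $\phi'$ exists and is non-zero. Then $H(g_k)=0$ whenever $g_k\cdot u_i\in Z$. We show that, with high probability, no non-zero coefficient vector $(\alpha_j)_{j\ne i}$ has this property.

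Condition on $g\cdot u_i=z\in Z$. Let $\gamma_j=u_i\cdot u_j$, and let $u_j'$ be the normalized projection of $u_j$ on $u_i^\perp$. Then
$$H=\sum_{j\ne i}\alpha_j\phi_j(g\cdot u_j'),\qquad\phi_j(t)=\phi\Big(\gamma_jz+\sqrt{1-\gamma_j^2}\,t\Big).$$
We have $\|\phi_j-\phi\|\le C\varepsilon$. The $u_j'$ have pairwise overlaps at most $2\varepsilon$, so they satisfy (A.1) with $2^s\omega$ in place of $\omega$.

Fix $\ell\ge s$ with $\mu_\ell\ne0$. Conditionally, $\|H_\ell\|\ge c\|\alpha\|_2$ and $\|H_{>\ell}\|\le C\|\alpha\|_2$. Lemma A.1 and integration over $z$ give $\mathbb P(g\cdot u_i\in Z,\ H\ne0)\ge c$. Lemma A.2 and a union bound over $i$ conclude. ∎

**Proof of Theorem 3.** If $\mathcal L(\hat X)=0$, there is $a\in\mathbb R^n$ such that
$$F(g)=\sum_i\alpha_i\phi(g\cdot u_i)-\sum_ja_j\phi(g\cdot\hat u_j)$$
vanishes at every $g_k$.

For (a), we first fix $\alpha$ outside a finite union $\mathcal N$ of proper subspaces of $\mathbb R^n$. This union does not depend on $G$. It contains the coordinate hyperplanes and the subspaces specified in Steps 2 and 3. The parameter is $w=(a,\hat X)$, of dimension $m=dn$.

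For (b), the parameter is $w=(\alpha,a,\hat X)$, of dimension $m=dn+n$, and we assume only that every $\alpha_i$ is non-zero.

*Step 1: the derivatives agree.* Under (R2), apply Lemma D.1 to the partial derivatives of $F$ in $g$ of order $0,\dots,r-1$.

Under (R1), let $\mathcal B$ be the finite set of breakpoints. Almost surely, no $g_k\cdot u_i$ lies in $\mathcal B$. Apply the lemma to the functions $g\cdot\hat u_j-b$ for $b\in\mathcal B$, together with $F$ and all its partial derivatives in $g$ on the open set where no pre-activation lies in $\mathcal B$.

Let $K$ index the $g_k$ that are not regular zeros, so that $|K|\ge p-m$. For $k\in K$, no pre-activation is a breakpoint, and induction on the order shows that the derivatives of $F$ vanish at $g_k$. Thus
$$\sum_i\alpha_i\phi^{(r)}(g_k\cdot u_i)\,u_i^{\otimes r}=\sum_ja_j\phi^{(r)}(g_k\cdot\hat u_j)\,\hat u_j^{\otimes r},\qquad k\in K.\tag{D.1}$$
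This holds for the given $r$ under (R2), and for every $r$ under (R1).

*Step 2: after relabeling, $\hat u_i=\pm u_i$.* There are two cases.

*Case A: (R2) holds, or $\phi$ is piecewise polynomial.* Let $\sigma=\phi^{(r)}$, where in the piecewise polynomial case $r$ is the largest degree of a piece. Under (R2), $\sigma$ is Lipschitz and non-affine. In the other case, $\sigma$ is a non-constant step function. For $r=1$ this is because $\phi$ is not affine, and for $r\ge2$ it is because the unbounded pieces of $\phi$ are affine. So Lemma B.2 applies to $\sigma$, and $p\ge Cdn$ ensures $m\le\lambda p$.

Let $S$ and $\hat S$ have columns $\sigma(G_Ku_i)$ and $\sigma(G_K\hat u_j)$. Let $U_r$ and $\hat U_r$ have rows $u_i^{\otimes r}$ and $\hat u_j^{\otimes r}$. Then (D.1) reads
$$S\operatorname{diag}(\alpha)\,U_r=\hat S\operatorname{diag}(a)\,\hat U_r.\tag{D.2}$$
We claim that $\operatorname{col}(S)\subseteq\operatorname{col}(\hat S)$. This is immediate if $U_r$ has rank $n$, which covers (R2) and part (b).

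It remains to treat part (a) with $\sigma$ a step function. Fix $y$ with $y\cdot u_i\ne0$ for all $i$. Contracting (D.2) with $y^{\otimes r}$ gives
$$S\,\big(\alpha_i(y\cdot u_i)^r\big)_{i\le n}\in\operatorname{col}(\hat S).$$
Since $\sigma$ takes finitely many values, only finitely many pairs $(S,\hat S)$ can occur, whatever $G$ is. For each pair that violates the claim, the last display confines $\alpha$ to a proper subspace. We include these subspaces in $\mathcal N$, which proves the claim.

By Lemma B.2(iii), $S$ has rank $n$. So $\hat S$ has rank $n$ and the same column space, and each of its columns is a multiple of a column of $S$. After relabeling, $\hat S=SD$ with $D$ diagonal. Cancelling $S$ in (D.2) gives $\alpha_iu_i^{\otimes r}=D_{ii}a_i\hat u_i^{\otimes r}$, and hence $\hat u_i=\pm u_i$.

*Case B: (R1) holds and some piece is not a polynomial.* Let $\Omega$ be the union of the non-polynomial open pieces, and take $r=2n-1$. The function $\phi^{(r)}$ has countably many zeros in $\Omega$, and almost surely no $g_k\cdot u_i$ is one of them.

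By Hoeffding's inequality, with high probability, for each $i$ more than $m$ of the $g_k\cdot u_i$ lie in $\Omega$. If no piece is a polynomial, this holds almost surely as soon as $p>m$. So for each $i$ there is $k\in K$ with $\phi^{(r)}(g_k\cdot u_i)\ne0$.

Suppose that $u_i$ is parallel to no $\hat u_j$. For each of the other $2n-1$ vectors in (D.1), choose a direction orthogonal to it but not to $u_i$. Contracting (D.1) with these directions gives $\alpha_i\phi^{(r)}(g_k\cdot u_i)=0$ for all $k\in K$, a contradiction. Since the $u_i$ are pairwise non-parallel, relabeling gives $\hat u_i=\pm u_i$.

*Step 3: the signs are correct.* Suppose that $J=\{i:\hat u_i=-u_i\}$ is non-empty. Now $F$ belongs to the space $\mathcal H$ for $\sigma=\phi$, so $F\equiv0$ by Lemma B.2(i). This step needs only $p\ge Cn$.

By (B.1), $a_i=\alpha_i$ for $i\notin J$, and $\alpha_i\phi(z)-a_i\phi(-z)$ is affine for $i\in J$. Since $\phi$ is not affine, at most one number $\nu$ makes $f(z)=\phi(z)-\nu\phi(-z)$ affine. Thus $a_i=\nu\alpha_i$ on $J$, and
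$$\sum_{i\in J}\alpha_if(g\cdot u_i)\equiv0.$$
If $f$ were constant, we would have $\phi(z)-\mu_0=\nu(\phi(-z)-\mu_0)$. This forces $\nu=\pm1$, against Assumption 2. So $f$ has non-zero slope, and $\sum_{i\in J}\alpha_iu_i=0$. In (b), this contradicts linear independence. In (a), we include these finitely many proper subspaces in $\mathcal N$.

*Step 4: conclusion.* Part (b) now follows, with its last assertion given by Lemma D.2.

For (a), the high-probability events used above do not depend on $\alpha$. On their intersection, each fixed $\alpha\notin\mathcal N$ almost surely admits no zero of the loss other than a permutation of $X$. The set of pairs $(G,\alpha)$ that admit such a zero is the projection of a $\sigma$-compact set, so it is Borel. By Fubini's theorem, for almost every $G$ in the intersection, the exceptional $\alpha$ form a null set. The invertible map $\alpha\mapsto Y=\Phi\Phi^\top\alpha$ preserves null sets.

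Finally, if no piece of $\phi$ is a polynomial, only Case B and Step 3 constrain $p$. Both hold for $p\ge dn+1$. ∎

## E Proof of Theorem 4

**Part (a).** Since $\rho\le2$, we may assume $b\ge4$. Let $R=2^{b/5}$ and $\Gamma=\Phi\Phi^\top$. Work on the event of Theorem 2, intersected with $\{\|Y\|_2\le R\sqrt n\}$. The latter event fails with probability at most $M/R^2$. On the intersection,
$$\|\theta^*\|_2^2=Y^\top\Gamma^{-1}Y\le C_1^2R^2n/p$$
for a constant $C_1$.

Round each entry of $\theta^*$ to a multiple of $\eta\sqrt n/p$, where $\eta=10C_1R\,2^{-b}$, and call the result $\tilde\theta$. The corresponding integer vector has norm at most $(C_1R/\eta+1/2)\sqrt p$. A ball of radius $T\sqrt p$ in $\mathbb R^p$ has volume at most $(5T)^p$. There are therefore at most $(5C_1R/\eta+5)^p\le2^{bp}$ such vectors, and $bp$ bits suffice. If the rounded vector is out of this range, we store an arbitrary message.

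The decoder returns an incoherent candidate with $\|P^\perp_{\hat\Phi}\tilde\theta\|_2<\eta\sqrt{n/p}$. The matrix $X$ qualifies, because $\|\tilde\theta-\theta^*\|_2\le\frac12\eta\sqrt{n/p}$. The condition is open in $\hat X$, so the decoder can take the first qualifying element of a fixed dense sequence of incoherent candidates. Then $\mathcal L(\hat X)\le4\eta^2n/p$. By Theorem 2, for some permutation $\Pi$,
$$\sum_i\alpha_i^2\operatorname{dist}(x_i,\hat x_{\Pi(i)})^2\le C\eta^2n/p^2 .$$
Splitting the indices at $|\alpha_i|=\sqrt\eta/p$ and using Cauchy–Schwarz,
$$\rho(X,\hat X)\le C\sqrt\eta+\frac2n\#\{i:|\alpha_i|\le\sqrt\eta/p\}.$$

Given $V$ and the other labels, $\alpha_i$ is an affine function of $y_i$ with slope $(\Gamma^{-1})_{ii}\ge1/\Gamma_{ii}$. The conditional probability that $|\alpha_i|\le\sqrt\eta/p$ is thus at most $2M\sqrt\eta\,\Gamma_{ii}/p$. Since $\mathbb E\,\Gamma_{ii}\le Cp$,
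$$\mathbb E\,\rho(X,\hat X)\le C\sqrt\eta+2M/R^2+2e^{-cp}\le C\,2^{-2b/5}+2e^{-cp}.$$

**Part (b).** Condition on $V$ and on any internal randomness of the decoder. There are then at most $2^B$ possible outputs. For each fixed output and each permutation $\Pi$, independence and the sub-Gaussian bound give
$$\mathbb E\exp\Big(\kappa^{-2}\sum_i(x_i\cdot\hat u_{\Pi(i)})^2\Big)\le2^n .$$
By Jensen's inequality, the maximum over all outputs and permutations satisfies
$$\mathbb E\max\frac1n\sum_i(u_i\cdot\hat u_{\Pi(i)})^2\le\frac{\kappa^2\log(2^B\,n!\,2^n)}{dn}\le\frac{\kappa^2(B+n\log2n)}{dn}.$$
Finally, $\operatorname{dist}(x_i,\hat x_j)\ge\sqrt{2-2|u_i\cdot\hat u_j|}\ge\sqrt2\,(1-|u_i\cdot\hat u_j|)$. Averaging over $i$ and applying Cauchy–Schwarz proves the claim. ∎
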